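# GLOBAL CONVERGENCE OF THREE-NETWORK f-DOMAIN-ADVERSARIAL TRAINING WITH FREE FEATURES AND SEPARATED SOURCE CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Domain-adversarial learning trains a feature extractor, an object classifier and a domain classifier on one loss. Simultaneous gradient descent-ascent is shown to reach a Stackelberg equilibrium of this nonconvex-nonconcave game without starting near one.

Features are free points on a sphere. Features and hidden weights are initially drawn from laws of finite entropy, and the source classes have disjoint supports. The domain classifier is a two-layer network with polynomial activation, trained hidden weights and fixed output weights. Suppose that the samples and both classifiers are large enough, the steps are small, and the object classifier, which uses a margin loss, learns fast enough. Then, with high probability, all parameters converge, and the limit has zero source loss and zero discrepancy. This holds for every smooth f-divergence with positive curvature, under a suitable output link and scale, and for every ratio between the learning rates of the two adversaries.

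The proof rests on an exact entropy law for gradient reversal. A second form of the law applies to stochastic training of a finite linear bottleneck against a regularized Fourier-feature domain classifier. It bounds the average discrepancy in terms of the average source loss.

## CROSS-REFERENCE TO RELATED WORK

The starting point is U.S. Patent 11,989,262 [1] and its companion article [2], which introduce f-domain-adversarial learning (f-DAL). Theorem 4 of [1] assumes that an aligning extractor exists and concludes that the game has a Stackelberg equilibrium. The question here is whether training finds one.

## BACKGROUND

The generalization bound behind f-DAL has two terms that a learner can act on: the source risk and a discrepancy between the feature distributions. Gradient reversal [3] tries to reduce both, by letting the extractor descend while the domain classifier ascends. The objective need not decrease along this process. The convergence analysis in [4] therefore assumes an initial point near a strict local Nash equilibrium. The standard stability results for generative adversarial networks are also local [5].

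Passing to wide networks does not by itself remove the difficulty. Mean-field descent-ascent converges globally when noise is injected and the timescales are separated [6]. At a single timescale it is locally stable [7], but it can oscillate forever [8]. Even when the adversary is solved in closed form, the results of [9] for moving one distribution toward a fixed one are local, except for the Coulomb kernel.

In domain adaptation, however, both distributions move. For two species of oppositely charged particles, this is known to give an entropy estimate [10]. That estimate concerns a gradient flow, with no second player. The observation developed here is that a trained adversary can be included. The entropy of its hidden weights cancels the term of indefinite sign, and the curvature of the f-divergence leaves a term of definite sign.

## BRIEF DESCRIPTION OF THE RESULTS

Theorems 1–3 concern free features on a sphere, finite initial entropy, and a two-layer domain classifier with analytic activation.

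Theorem 1 gives an exact Lyapunov function for the two adversaries in continuous time, without the source loss.

Theorem 2 deduces that their discrepancy tends to zero, exponentially fast for polynomial activations.

Theorem 3, the main result, treats all three networks with finite samples, finite widths and discrete steps, under the conditions in the abstract. It uses no injected noise, regularization or extrapolation. The widths need not grow with the sample.

Proposition 1 shows that Theorem 2 can fail without curvature or without finite entropy.

Theorem 4 replaces free features by a finite linear bottleneck, and treats stochastic updates against a regularized Fourier-feature domain classifier.

## DETAILED DESCRIPTION

### The Domain-Adversarial Game

Let $Z$ be the unit sphere in $\mathbb R^d$, $d\ge2$, with uniform law $\upsilon$, gradient $\nabla$ and Laplacian $\Delta$. Distances are Euclidean, and $W_1$ is the Wasserstein distance. The entropy of a law $\rho$ is
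$$H(\rho)=\int\log(d\rho/d\upsilon)\,d\rho\in[0,\infty].$$

**Feature extractor.** Each training input has its own trainable feature $z\in Z$. This is the unconstrained-features model of an expressive network [11]. The source features have law $\rho_s$ and carry labels $y\in\{1,\dots,k\}$, $k\ge2$. The symbol $\rho_s$ also denotes the joint law of $(z,y)$. The target features have law $\rho_t$.

**Domain classifier.** Let $\sigma$ be nonconstant and real-analytic on a neighborhood of $[-1,1]$, with $\bar\sigma=\max_{[-1,1]}|\sigma|$. Define
$$(K\mu)(z)=\int\sigma(w\cdot z)\,d\mu(w),\qquad T=b+K(\nu_+-\nu_-),$$
where $\nu_\pm$ are laws on $Z$. If each is uniform on $N$ points, $T$ is a two-layer network with $2N$ normalized hidden units, output weights $\pm1/N$ and bias $b$. Note that $K\mu$ has zero $\upsilon$-mean whenever $\mu(Z)=0$.

**Object classifier.** Let $\Psi_1,\Psi_2,\dots$ be real-analytic functions whose span is dense in $C(Z)$. At width $q$ the logits are $\hat h=\xi(\Psi_1,\dots,\Psi_q)^\top$, with $\xi\in\mathbb R^{k\times q}$. The margin of class $y$ is
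$$m_y(\xi,z)=\hat h_y(z)-\log\sum_{l\ne y}e^{\hat h_l(z)}.$$
It is concave in $\xi$ and analytic in $z$, and $m_y(s\xi,z)\ge s\,m_y(\xi,z)$ for $s\ge1$. Put
$$u=(1-m_y)_+,\qquad a=\int u\,d\rho_s,\qquad R_S=\tfrac12\int u^2\,d\rho_s.$$

**Objective.** The extractor and object classifier minimize, and the domain classifier maximizes,
$$V=R_S+d_{s,t},\qquad d_{s,t}=\int\ell_s(T)\,d\rho_s+\int\ell_t(T)\,d\rho_t.$$
For a divergence with generator $\varphi$, the function $\ell_s$ is the output link and $\ell_t=-\varphi^*\circ\ell_s$. This is the case of [1] in which the domain classifier has a single output.

**Assumption 1.** The functions $\ell_s,\ell_t$ are smooth and concave on an open interval containing $[-6\bar\sigma,6\bar\sigma]$. They vanish at $0$, and $\ell_s'(0)=1=-\ell_t'(0)$. At least one of them has a strictly negative second derivative throughout.

After an affine change of $T$ and the removal of constants, the usual links satisfy this assumption on all of $\mathbb R$:

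| Divergence | $\ell_s(T)$ | $\ell_t(T)$ |
|---|---|---|
| Kullback–Leibler | $T$ | $1-e^T$ |
| Reverse KL | $1-e^{-T}$ | $-T$ |
| Pearson $\chi^2$ | $T$ | $-T-T^2/4$ |
| Jensen–Shannon | $\log\frac2{1+e^{-2T}}$ | $\log\frac2{1+e^{2T}}$ |

More generally, let $\varphi$ be smooth with $\varphi''>0$, normalized by $\varphi(1)=\varphi'(1)=0$. Use the canonical link [12], parametrized by $\varrho>0$:
$$T=\tfrac12\int_1^\varrho(1+s)\varphi''(s)\,ds,\qquad \ell_s=\varphi'(\varrho),\qquad \ell_t=\varphi(\varrho)-\varrho\varphi'(\varrho).$$
Then $\ell_s'=2/(1+\varrho)$ and $\ell_t'=-2\varrho/(1+\varrho)$. Assumption 1 holds once $\sigma$ is scaled to fit the range of $T$. It is in force below unless stated otherwise.

**Training.** Define
$$\mu=\ell_s'(T)\rho_s+\ell_t'(T)\rho_t,\qquad U=K\mu.$$
For relative learning rates $\alpha,\kappa>0$, gradient descent-ascent has the following velocities.

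| Parameter | Velocity |
|---|---|
| source feature with label $y$ | $-\nabla(\ell_s\circ T)+u\nabla m_y$ |
| target feature | $-\nabla(\ell_t\circ T)$ |
| hidden weight in $\nu_\pm$ | $\pm\alpha\nabla U$ |
| $b$ | $\alpha\,\mu(Z)$ |
| $\xi$ | $\kappa\int u\,\nabla_\xi m_y\,d\rho_s$ |

As usual, the gradient for a feature or hidden weight is divided by its mass in the corresponding law. A step of size $\eta$ updates all parameters simultaneously. A point $z\in Z$ with velocity $v$ moves to
$$\frac{z+\eta v}{|z+\eta v|}=z+\eta v+O(\eta^2|v|^2).$$
Training starts from $b=0$ and $\xi=0$.

If $b>2\bar\sigma$, then $T>0$, and so $\mu(Z)\le0$. The symmetric statement holds if $b<-2\bar\sigma$. For small $\eta$, it follows that $|b|\le4\bar\sigma$ and $|T|\le6\bar\sigma$ at every step.

The *alignment flow* is the continuous-time system, in time $\tau$, with $R_S$ omitted. It is a locally Lipschitz differential equation for $b$ and the four maps that transport the initial laws. The same bound on $T$ gives existence for all time. The transport maps are smooth diffeomorphisms.

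**Equilibria.** The discrepancy $D$ is the supremum of $d_{s,t}$ over domain classifiers with $|b|\le4\bar\sigma$. The choice $T=0$ and the concavity of $\ell_s,\ell_t$ give, at any width,
$$0\le D\le2\|K(\rho_s-\rho_t)\|_\infty.\tag{1}$$
A configuration is a *Stackelberg equilibrium* if its features and $\xi$ globally minimize $R_S+D$, and its domain classifier attains $D$. By (1), it suffices that
$$R_S=0,\qquad K(\rho_s-\rho_t)=0,\qquad T\equiv0.\tag{2}$$
Such a configuration is also a Nash equilibrium. For $\sigma(s)=(1+s)^n$, the middle condition says that all moments of degree at most $n$ agree.

### The Entropy Law

**Theorem 1 (entropy law).** Suppose that
$$\mathcal E=H(\rho_s)+H(\rho_t)+\frac{H(\nu_+)+H(\nu_-)}{\alpha}$$
is finite at time $0$. Along the alignment flow, for every $\alpha>0$,
$$\frac{d\mathcal E}{d\tau}=\sum_{i\in\{s,t\}}\int\ell_i''(T)\,|\nabla T|^2\,d\rho_i\le0.\tag{3}$$

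*Proof.* If a law $\rho$ is transported by a smooth field $v$, the change-of-variables formula gives $\frac d{d\tau}H(\rho)=-\int\operatorname{div}v\,d\rho$. For the features, this yields
$$\frac d{d\tau}\big[H(\rho_s)+H(\rho_t)\big]=\sum_i\int\Delta(\ell_i\circ T)\,d\rho_i=\int\Delta T\,d\mu+\sum_i\int\ell_i''(T)|\nabla T|^2d\rho_i.$$
For the hidden weights, it yields
$$\frac1\alpha\frac d{d\tau}\big[H(\nu_+)+H(\nu_-)\big]=-\int\Delta U\,d(\nu_+-\nu_-).$$
With $s=w\cdot z$, both $\Delta_z\sigma(w\cdot z)$ and $\Delta_w\sigma(w\cdot z)$ equal $(1-s^2)\sigma''(s)-(d-1)s\sigma'(s)$. By Fubini's theorem,
$$\int\Delta U\,d(\nu_+-\nu_-)=\int\Delta T\,d\mu.$$
Adding the two derivatives proves (3). ∎

The cancellation does not require the domain classifier to be near a best response.

### Convergence of the Alignment Flow

**Lemma 1.** Let $\mathcal F$ be a family of real-analytic functions on $Z$ that is compact in $C^1$. Let $F_j\in\mathcal F$ and $\sup_jH(\rho_j)<\infty$. If $\int|\nabla F_j|^2d\rho_j\to0$, or if $\operatorname{Var}_{\rho_j}F_j\to0$, then $\|\nabla F_j\|_\infty\to0$.

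*Proof.* Every subsequence has a further subsequence with $F_j\to F$ in $C^1$ and $\rho_j\to\rho$ weakly. Entropy is lower semicontinuous, so $\rho$ has a density. On a set of positive volume, either $\nabla F$ vanishes or $F$ is constant. Since $F$ is analytic and $Z$ is connected, $F$ is constant. ∎

The lemma applies to $\{K\mu:|\mu|(Z)\le C\}$. This family is a continuous image of a weakly compact set of measures. Its members are analytic because $\sigma$ extends holomorphically to a neighborhood of $[-1,1]$.

For polynomial $\sigma$, the Funk–Hecke formula gives
$$\sigma(w\cdot z)=\text{const}+Y(w)\cdot\Lambda Y(z).$$
Here $Y$ is a finite vector of orthonormal, nonconstant spherical harmonics, and $\Lambda$ is diagonal and invertible. Set
$$e=\int Y\,d(\rho_s-\rho_t),\qquad \theta=\Lambda\int Y\,d(\nu_+-\nu_-),\qquad S=(e,\theta,b).$$
Then $T=b+\theta\cdot Y$, and $S=0$ is equivalent to the last two conditions in (2).

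Let $\Gamma(\rho)_{lm}=\int\nabla Y_l\cdot\nabla Y_m\,d\rho$. Call a configuration *$\lambda_0$-nondegenerate* if the six matrices
$$\Gamma(\rho_s),\quad\Gamma(\rho_t),\quad\Gamma(\nu_+),\quad\Gamma(\nu_-),\quad\operatorname{Cov}_{\rho_s}Y,\quad\operatorname{Cov}_{\rho_t}Y$$
are all at least $\lambda_0I$. Unlike finite entropy, this property can hold for finite samples.

**Lemma 2 (local contraction).** Let $\sigma$ be a polynomial, and fix $q,\alpha,\lambda_0,M$. There are $\delta_1,\eta_1,c_1,C_1>0$ with the following property. Suppose that $\eta\le\eta_1$, that step $j_0$ is $2\lambda_0$-nondegenerate, that $|\xi_j|\le2M$ for $j_0\le j<j_1$, and that
$$E:=|S_{j_0}|+\eta\sum_{j_0\le j<j_1}a_j\le\delta_1.$$
Then $\eta\sum_{j_0\le j\le j_1}|S_j|\le C_1E$.

Likewise, if the alignment flow is at some time $2\lambda_0$-nondegenerate with $|S|\le\delta_1$, then $|S(\tau)|=O(e^{-c_1\tau})$.

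*Proof.* Consider a $\lambda_0$-nondegenerate step, and put
$$G=\Gamma(\rho_s)+\Gamma(\rho_t),\qquad Q=\alpha\Lambda\big(\Gamma(\nu_+)+\Gamma(\nu_-)\big)\Lambda,\qquad \varpi=-\sum_i\ell_i''(0)\rho_i.$$
Both matrices are uniformly bounded and uniformly positive definite. Taylor expansion gives $\mu=\rho_s-\rho_t-T\varpi+O(|S|^2)$ in total variation. The velocities on $Z$ are $O(|S|)$, apart from the source term, which is $O(u)$ with $u$ bounded. Consequently,
$$S^+=S+\eta\mathcal AS+O\big(\eta(|S|^2+a)\big),$$
where
$$\mathcal AS=\Big(-G\theta,\ \ Q\Big(e-\int TY\,d\varpi\Big),\ \ -\alpha\int T\,d\varpi\Big).$$

Use a norm with a small cross term, as in hypocoercivity [13]:
$$\|S\|_*^2=e\cdot G^{-1}e+\theta\cdot Q^{-1}\theta+b^2/\alpha-2\epsilon\,e\cdot\theta.$$
Its inner product satisfies
$$\langle S,\mathcal AS\rangle_*=-\int T^2d\varpi-\epsilon\,e\cdot Qe+\epsilon\,\theta\cdot G\theta+\epsilon\,e\cdot Q\int TY\,d\varpi.$$
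Assumption 1 and the covariance bound give $\int T^2d\varpi\ge c(|\theta|^2+b^2)$. Fix $\epsilon$ small. Then $\|\cdot\|_*$ is uniformly equivalent to $|\cdot|$, and Young's inequality gives $\langle S,\mathcal AS\rangle_*\le-c'|S|^2$.

In one step, the six matrices change by $O(\eta(|S|+a))$. For small $|S|$ and $\eta$, with each norm taken at its own step, it follows that
$$\|S^+\|_*\le(1-c_1\eta)\|S\|_*+C\eta a.$$
As long as this inequality holds, summation gives $\max_j|S_j|+\eta\sum_j|S_j|\le C_1E$. The six matrices have then moved by $O(E)$ in total. If $\delta_1$ is small, both nondegeneracy and the smallness of $S$ persist by induction.

For the flow, the same computation with $a=0$ gives $\frac d{d\tau}\|S\|_*\le-c_1\|S\|_*$. ∎

**Theorem 2 (global alignment).** Let $\alpha>0$ and $\mathcal E(0)<\infty$. The alignment flow has the following properties.

(a) As $\tau\to\infty$, $T\to0$ in $C^1$, $K(\rho_s-\rho_t)\to0$ uniformly, and $D\to0$. If $K$ is injective, as it is for $\sigma=\exp$, then $W_1(\rho_s,\rho_t)\to0$.

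(b) If $\sigma$ is a polynomial, then $S\to0$ exponentially fast, and the flow is uniformly nondegenerate. The transport maps converge uniformly and are bi-Lipschitz uniformly in time.

*Proof.* (a) By Theorem 1, all four entropies remain bounded. Choose $i$ with $\ell_i''<0$. By (3), the function $\tau\mapsto\int|\nabla T|^2d\rho_i$ is integrable. It is also Lipschitz, since all velocities are bounded and $\sigma$ is smooth. Hence it tends to zero.

Lemma 1 gives $\nabla T\to0$ uniformly. Since $T-b$ has zero mean, $T-b\to0$. Therefore
$$\dot b=\alpha(\ell_s+\ell_t)'(b)+o(1).$$
The function $(\ell_s+\ell_t)'$ is strictly decreasing and vanishes at zero. Thus $b\to0$, and $T\to0$ in $C^1$.

Next,
$$\frac d{d\tau}d_{s,t}=\alpha\int|\nabla U|^2d(\nu_++\nu_-)+\alpha\mu(Z)^2-\sum_i\int|\nabla(\ell_i\circ T)|^2d\rho_i.$$
Both $d_{s,t}$ and the last sum tend to zero. So the integral of $\int|\nabla U|^2d\nu_+$ over $[\tau,\tau+1]$ tends to zero. This integrand is Lipschitz in time, and hence tends to zero itself.

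A second use of Lemma 1 gives $\nabla U\to0$ uniformly. Also $\mu-(\rho_s-\rho_t)\to0$ in total variation. The zero-mean function $K(\rho_s-\rho_t)$ therefore tends to zero, and (1) gives $D\to0$. If $K$ is injective, every weak limit of $\rho_s-\rho_t$ is zero.

(b) Apply Lemma 1 to the family $\{v\cdot Y:|v|=1\}$, which contains no constant. The entropy bound then gives $2\lambda_0$-nondegeneracy at all times, for some $\lambda_0>0$. Part (a) gives $S\to0$, so Lemma 2 eventually applies. The velocity fields are $O(|S|)$ in $C^1$, and so their $C^1$ norms are integrable in time. Grönwall's inequality, applied forward and backward, proves the claims about the maps. ∎

### Training Three Finite Networks

Fix reference laws $\bar\rho_s,\bar\rho_t,\bar\nu_\pm$ of finite entropy. Suppose that the supports $Z_1,\dots,Z_k$ of the source classes are pairwise disjoint. For example, one may add small bounded noise with bounded density to the outputs of an encoder that separates the source classes. No relation between $\bar\rho_s$ and $\bar\rho_t$ is assumed.

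Draw $n_s$ labeled source features, $n_t$ target features and $N$ hidden weights of each sign, independently from the reference laws. Train all three networks on $V$.

**Theorem 3 (convergence to a Stackelberg equilibrium).** Let $\sigma$ be a nonconstant polynomial, and let $\alpha>0$ be arbitrary. There is a width $q_0$ such that, for each $q\ge q_0$, there are $\kappa_0,\eta_0>0$ with the following property. With probability tending to one as $\min(n_s,n_t,N)\to\infty$, for all $\kappa\ge\kappa_0$ and $0<\eta\le\eta_0/\kappa$:

- every parameter converges;
- the limit satisfies (2), and so is a Stackelberg equilibrium.

The constants $q_0,\kappa_0,\eta_0$ do not depend on $n_s$, $n_t$ or $N$.

For a general analytic $\sigma$ and any $\varepsilon>0$, the same statement holds, with constants depending on $\varepsilon$, if the conclusion is replaced by the existence of an iterate with $R_S+D\le\varepsilon$.

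The proof first shows that training follows the alignment flow for a long finite time. A barrier then keeps the source classes apart forever. The barrier is needed because a small average source gradient can still move an individual feature a long way.

*Proof.* Let $\sigma$ be a polynomial until the last paragraph. The *reference flow* is the alignment flow started from the reference laws. Write $\bar\Phi_\tau$ for its source transport map.

Consider any sequence of finite runs such that $\kappa\to\infty$, $\eta\kappa\le\eta_0$, the initial laws converge weakly to the reference laws, and the initial features of class $y$ lie in $Z_y$. It suffices to prove the conclusion for all late runs in each such sequence. Indeed, an argument by contradiction then gives $\kappa_0$ and a weak neighborhood of the reference laws in which every such run succeeds. The empirical laws lie in that neighborhood with probability tending to one.

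*Step 1: the object classifier.* The following is the perceptron argument. Suppose that $|\xi|$ is bounded and that $m_y(\xi^*,z)\ge1+\gamma$ at every current source feature. Wherever $u>0$, concavity gives $\nabla_\xi m_y\cdot(\xi^*-\xi)\ge\gamma$. Also $|\xi^+-\xi|\le C\eta\kappa a$, and $a$ is bounded. If $\eta_0$ is small in terms of $\gamma$ and the bound on $|\xi|$, then
$$|\xi^+-\xi^*|^2\le|\xi-\xi^*|^2-\eta\kappa\gamma a.\tag{4}$$

By Theorem 2(b), there is $\delta>0$ such that the sets $\bar\Phi_\tau(Z_y)$ stay at mutual distance at least $5\delta$. Since $\bar\Phi_\tau$ converges, $[0,\infty)$ splits into finitely many intervals, on each of which $\bar\Phi_\tau$ varies by at most $\delta$.

At the start of interval $l$, the closed $2\delta$-neighborhoods of the classes are disjoint. By density, for all $q\ge q_0$ there is $\xi^{(l)}$ with $m_y(\xi^{(l)},\cdot)\ge2$ on the neighborhood of class $y$, for every $y$.

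Apply (4) on successive intervals, with $\gamma=1$. As long as each source feature is within $\delta$ of its reference position,
$$|\xi_j|\le M:=1+2\sum_l|\xi^{(l)}|,\qquad \eta\sum_ja_j\le C/\kappa.\tag{5}$$
These constants do not depend on the time horizon.

*Step 2: a finite horizon.* Fix $\tau_0$, and consider the steps with $\eta j\le\tau_0+1$. Extend the discrete transport maps to $Z_y$ for class $y$, and to $Z$ for the other three laws, using the same velocity fields. Let $\varepsilon_j$ be the largest deviation of these maps, and of $b$, from the reference flow at time $\eta j$. Stop if $\varepsilon_j>\delta$.

Until then, (5) makes all velocity fields on $Z$ uniformly Lipschitz. So $u$ is Lipschitz as a function of a feature's initial position, with a constant $L_0$ depending on $\tau_0$. Let $u_j^{\max}$ be its maximum at step $j$ over all classes and all initial positions in $Z_y$.

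Fix $h>0$. By compactness and weak convergence, there is $p_h>0$ such that, in all late runs, every $h$-ball centered in $Z_y$ has initial class-$y$ mass at least $p_h$. Hence
$$u_j^{\max}\le L_0h+a_j/p_h.$$
Sum over $j$, use (5), and then let $h\to0$. This gives $\eta\sum_ju_j^{\max}\to0$ along the sequence.

The remaining velocities depend in a Lipschitz way on position, on $b$, and on the four laws in $W_1$. Therefore
$$\varepsilon_{j+1}\le(1+C\eta)\varepsilon_j+C\eta\big(u_j^{\max}+\eta+o(1)\big),$$
where $o(1)$ is the distance between the initial and reference laws. Grönwall's inequality gives $\max_j\varepsilon_j\to0$, so late runs are not stopped.

Each late run thus has a step $j_0$, with $\eta j_0\in[\tau_0,\tau_0+1]$, at which
$$|\xi_{j_0}|\le M,\qquad u_{j_0}^{\max}=o(1),\qquad\varepsilon_{j_0}=o(1).\tag{6}$$

*Step 3: a barrier.* Let $B>0$ be a Lipschitz constant of $\xi\mapsto\nabla m_y(\xi,z)$ on $|\xi|\le2M$, uniform in $y$ and $z$. There is $\gamma_0>0$ such that every $|\bar\xi|\le M$ admits $\gamma\in[\gamma_0,1/8]$ for which, for all $y$ and $z$,
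$$1-2\gamma\le m_y(\bar\xi,z)\le1-\gamma\quad\Longrightarrow\quad|\nabla m_y(\bar\xi,z)|>16BM\gamma.\tag{7}$$

To see this, use the Łojasiewicz gradient inequality [14]. For an analytic function $F$ on $Z$, it gives $c>0$ and $\vartheta\in(0,1)$ such that $|\nabla F|\ge c|F-1|^\vartheta$ wherever $|F-1|$ is small enough. Thus (7) holds for each fixed $\bar\xi$ and all small $\gamma$. The band in (7) is closed and the inequality is strict, so the same $\gamma$ works in a neighborhood of $\bar\xi$. A finite cover of the ball gives $\gamma_0$.

Now fix $\eta_0$ so that (4) holds whenever $|\xi|\le2M$ and $\gamma\ge\gamma_0$. None of $M,\gamma_0,\eta_0$ depends on $\tau_0$.

*Step 4: all later times.* Let $\bar\xi=\xi_{j_0}$, and take $\gamma$ from (7). Put $\bar m_y=m_y(\bar\xi,\cdot)$ and $\xi^*=(1+4\gamma)\bar\xi$. The claim is that every source feature satisfies
$$\bar m_y(z)\ge1-2\gamma\tag{8}$$
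at every step from $j_0$ on. By (6), late runs satisfy the stronger inequality $\bar m_y>1-\gamma$ at step $j_0$.

Suppose that (8) holds through step $j$. At those steps,
$$m_y(\xi^*,z)\ge(1+4\gamma)(1-2\gamma)\ge1+\gamma.$$
Inequality (4) then gives, for $j_0\le i\le j+1$,
$$|\xi_i-\bar\xi|\le8\gamma M\le M,\qquad\text{and}\qquad\eta\sum_{i=j_0}^{j}a_i\le\frac{16\gamma M^2}{\kappa}.\tag{9}$$

By Theorem 2(b) and (6), step $j_0$ of a late run is nondegenerate at a level independent of $\tau_0$. Moreover, $|S_{j_0}|$ is as small as desired if $\tau_0$ is large and the run is late. Lemma 2 gives
$$\eta\sum_{i=j_0}^{j+1}|S_i|\le C_1\big(|S_{j_0}|+2M^2/\kappa\big).\tag{10}$$

Consider a feature in the band of (7) at step $i$. By (7) and (9),
$$\nabla m_y(\xi_i,z)\cdot\nabla\bar m_y(z)\ge|\nabla\bar m_y|\big(|\nabla\bar m_y|-8BM\gamma\big)\ge128B^2M^2\gamma_0^2.$$
The source gradient therefore pushes it toward larger $\bar m_y$. For small $\eta$, Taylor's formula bounds the change of $\bar m_y$ in this step from below by
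$$\eta u\big(128B^2M^2\gamma_0^2-C\eta\big)-C\eta|S_i|\ge-C\eta|S_i|.$$

Outside the band, one step changes $\bar m_y$ by at most $C\eta$. Count from the last step $i\le j$ at which $\bar m_y>1-\gamma$. At step $j+1$,
$$\bar m_y\ge1-\gamma-C\eta-CC_1\big(|S_{j_0}|+2M^2/\kappa\big).$$
The constants here do not depend on $\tau_0$ or $j$. Choose $\tau_0$ large, and then the run late, so that the last two terms total at most $\gamma_0$. This proves (8) by induction.

Now (9) and (10) show that $\sum_j(a_j+|S_j|)<\infty$. Each parameter of the finite system has a path of finite length, and so converges. The limit has $a=0$ and $S=0$, which is (2).

Finally, let $\sigma$ be any analytic activation. By Theorem 2(a), choose $\tau_0$ so that the reference flow has $2\|K(\rho_s-\rho_t)\|_\infty\le\varepsilon/2$ after time $\tau_0$. On $[0,\tau_0+1]$ the reference classes stay separated, because the transport maps are diffeomorphisms. Steps 1 and 2 apply on this interval. Then (1) and (6) give $R_S+D\le\varepsilon$ at step $j_0$ of each late run. ∎

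### The Need for Curvature and Finite Entropy

**Proposition 1.** Let $d=2$ and $\sigma(s)=s$.

(a) For the total-variation losses $\ell_s(T)=T$ and $\ell_t(T)=-T$, and every $\alpha>0$, the alignment flow has periodic orbits with smooth positive densities on which $D$ does not tend to zero.

(b) Under Assumption 1, there are initial laws of infinite entropy for which $D$ is a positive constant.

*Proof.* (a) Let $P_p$, $|p|<1$, have density $(1-p^2)/(1-2p\cos\vartheta+p^2)$ on the circle. This is the invariant family of Ott and Antonsen [15]. Under $P_p$, the mean of $\cos\vartheta$ is $p$, and $\tan(\vartheta/2)$ is Cauchy with scale $(1-p)/(1+p)$. The field $\dot\vartheta=-v\sin\vartheta$ therefore preserves the family, with $\dot p=v(1-p^2)/2$.

Take $\rho_s=P_p$, $\rho_t=P_{-p}$ and $\nu_\pm=P_{\pm h}$. Then $T=2h\cos\vartheta$ and $U=2p\cos\vartheta$, so
$$\dot p=-h(1-p^2),\qquad\dot h=\alpha p(1-h^2).$$
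The function $-\log(1-p^2)-\alpha^{-1}\log(1-h^2)$ is conserved. Its positive level sets are closed curves without equilibria. Along them, $D=4|p|$ is periodic and not identically zero.

(b) Let $\rho_s,\rho_t$ be point masses at $\vartheta=0,\pi$, and let $\nu_\pm$ be uniform. By reflection symmetry, $T-b$ remains a multiple of $\cos\vartheta$, so the features never move. A small positive multiple of $\cos\vartheta$ gives $d_{s,t}>0$. ∎

Near an equilibrium, the contrast between curved and linear losses is familiar from [5]. Identity (3) extends it to every configuration of finite entropy.

### Stochastic Training with a Parametric Extractor

The entropy argument does not depend on features being free. In this section, the extractor is
$$g(x)=g_0(x)+A\chi(x)\in\mathbb R^d,\qquad A\in\mathbb R^{d\times p}.$$
The maps $g_0$ and $\chi$ are arbitrary frozen networks, with $|\chi(x)|=1$. The input laws $P_s,P_t$ may be empirical or population laws, and may overlap. Let $r\ge1$ satisfy
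$$\mathbb E_{P_i}\chi\chi^\top\preceq I/r,\qquad i\in\{s,t\}.$$
Thus $r\le p$ measures the effective rank of the frozen features.

The domain classifier is $T=\theta\cdot Y$, where now
$$Y(z)=N^{-1/2}\big(\cos(w_l\cdot z),\sin(w_l\cdot z)\big)_{l\le N}$$
for fixed nonzero $w_l$. It has weight decay $\lambda>0$. The losses $\ell_i$ are smooth and concave near $[-2/\lambda,2/\lambda]$, and normalized as before. Strict concavity is not required.

The object classifier has parameters $\xi\in\mathbb R^q$ and a $C^2$ loss $L(\xi,z,y)\ge0$. Its first and second derivatives in $(\xi,z)$ are bounded by $B\min(1,L)$. Cross-entropy has this property whenever the logits have bounded first and second derivatives.

At each step, draw one fresh example from each domain, with features $z_s,z_t$, and form
$$\hat V=\beta L(\xi,z_s,y)+\ell_s(T(z_s))+\ell_t(T(z_t))-\lambda|\theta|^2/2,\qquad0<\beta\le1.$$
Simultaneously descend in $(A,\xi)$ with step $\eta$, and ascend in $\theta$ with step $\eta\alpha/r$. Initialize $(A,\xi)$ from a Gaussian with any mean and covariance $\varsigma^2I$. Independently, draw $\theta$ uniformly from the ball of radius $2/\lambda$. Let $D_\lambda(A)$ be the maximum of $d_{s,t}-\lambda|\theta|^2/2$ over that ball.

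**Theorem 4 (finite-time bound).** There are $C,\eta_0>0$, depending only on $d,q,B,\alpha,\lambda$, the $\ell_i$ and the $w_l$, such that for all $\eta\le\eta_0$ and $J\ge1$,
$$\frac1J\sum_{j<J}\mathbb ED_\lambda(A_j)\le C\left[\beta\bar R+\frac1r+\eta+\frac{p\log(2+\eta J/\varsigma)}{\eta J}\right].\tag{11}$$
Here $R_j$ is the expectation of $\min(1,L)$ at step $j$, and $\bar R=J^{-1}\sum_{j<J}R_j\le1$.

For $\eta=\sqrt{p/J}\le\eta_0$, the last two terms are of order $\sqrt{p/J}$, up to a logarithm. So at high effective rank, training cannot keep fitting the source while leaving a large discrepancy. The proof uses the joint entropy of all parameters, a device used in [16] for Stein variational gradient descent.

*Proof.* Put $\zeta=\alpha/r$, and write a step as $\omega^+=\omega+\eta F(\omega)$, where $\omega=(A,\xi,\theta)$. For small $\eta$ and fixed $A$, the update of $\theta$ is $(1-\eta\zeta\lambda)$-Lipschitz, and sends $0$ to a point of norm at most $2\eta\zeta$. Hence the convex set $\{|\theta|\le2/\lambda\}$ is invariant.

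*Entropy.* Condition on all the examples. The loss $\hat V$ depends on $A$ only through $z_s$ and $z_t$, so the Jacobian $F'$ has norm and rank at most $C$. For small $\eta$ the update is therefore injective, and
$$\log\det(I+\eta F')\ge\eta\operatorname{tr}F'-C\eta^2.$$

Let $\Omega$ be the positive diagonal matrix with $\Delta Y=-\Omega Y$, where $\Delta$ is now Euclidean. Put $\hat G=\sum_i\ell_i'(T(z_i))Y(z_i)$. Since $|\chi|=1$, the Laplacian in $A$ of any function of $g(x)$ equals its Laplacian in $z$. Concavity of the $\ell_i$ gives
$$\operatorname{tr}F'=-\Delta_A\hat V-\Delta_\xi\hat V+\zeta\Delta_\theta\hat V\ge\Omega\theta\cdot\hat G-C\beta\min(1,L)-C/r.$$
For $\Pi(\theta)=\theta\cdot\Omega\theta/(2\zeta)$,
$$\Pi(\theta^+)-\Pi(\theta)\le\eta\,\Omega\theta\cdot(\hat G-\lambda\theta)+C\eta^2.$$

Let $h_j$ be the differential entropy of $\omega_j$ conditional on the examples, and let $\mathcal E_j=\mathbb E\Pi(\theta_j)-h_j$. Since $h_{j+1}-h_j=\mathbb E\log\det(I+\eta F')$, the terms containing $\hat G$ cancel:
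$$\mathcal E_{j+1}-\mathcal E_j\le-c\eta\,\mathbb E|\theta_j|^2+C\eta(\beta R_j+1/r+\eta).$$

Over $J$ steps, $(A,\xi)$ moves by at most $C\eta J$. The Gaussian maximizes entropy at a given second moment, and the uniform law maximizes it on a ball. Thus
$$h_J-h_0\le(dp+q)\log(1+C\eta J/\varsigma).$$
Also $0\le\Pi\le Cr\le Cp$. Summing over $j$ bounds $J^{-1}\sum_{j<J}\mathbb E|\theta_j|^2$ by the right side of (11).

*Discrepancy.* Let $e(A)=\mathbb E_{P_s}Y(g(x))-\mathbb E_{P_t}Y(g(x))$. For any matrix $X$, with the Frobenius norm, $\mathbb E_{P_i}|X\chi|^2\le|X|^2/r$. Hence
$$|e'(A)[X]|\le C|X|/\sqrt r,\qquad|e''(A)[X,X]|\le C|X|^2/r.$$

Condition now on the current parameters, and let $R$ be the conditional mean of $\min(1,L)$. The increments satisfy $|\delta A|\le C\eta$ and $|\delta\theta|\le C\eta/r$. The same bound on $\mathbb E|X\chi|^2$ and the Cauchy–Schwarz inequality give
$$|\mathbb E\,\delta A|\le C\eta\sqrt{(|\theta|^2+\beta R)/r}.$$
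The normalization of the losses gives $\mathbb E\,\delta\theta=\eta\zeta\,(e+O(|\theta|))$. Taylor's formula now yields
$$\mathbb E\big[\theta^+\cdot e(A^+)\big]-\theta\cdot e(A)\ge\frac\eta r\Big[\frac\alpha2|e|^2-C\big(|\theta|^2+\beta R+\eta\big)\Big].$$

Take expectations and sum over $j$, using $|\theta\cdot e|\le4/\lambda$ and $r\le p$. This bounds $J^{-1}\sum_{j<J}\mathbb E|e(A_j)|^2$ by the right side of (11). Finally, concavity gives $d_{s,t}\le\theta\cdot e$, and so $D_\lambda\le|e|^2/(2\lambda)$. ∎

### Scope

These results concern the training objective. They do not bound the ideal joint risk $\lambda^*$, and alignment alone does not imply small target error [17]. The thresholds in Theorem 3 come from compactness and are not explicit. Theorem 4 does not assert that the source loss becomes small. Per-category outputs, Leaky-ReLU activations and the training of all layers of a deep extractor are not covered.

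**What is proved is:**

**1.** For free features on a sphere and the two-layer domain classifier above, under Assumption 1 and finite initial entropy, the alignment flow obeys (3). Its discrepancy tends to zero at every learning-rate ratio.

**2.** Suppose in addition that the activation is polynomial, the source classes are separated, and the object classifier uses the margin loss. With large enough samples and widths, a fast enough object classifier and small steps, simultaneous training of all three networks converges with high probability to a Stackelberg equilibrium.

**3.** The convergence in statement 1 can fail if either curvature or finite entropy is removed.

**4.** For a linear bottleneck on normalized frozen features, a Fourier-feature domain classifier with weight decay, and the smooth losses and random initialization above, stochastic gradient reversal satisfies (11).

## References Cited

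[1] D. Acuna Marrero, G. Zhang, M. Law, S. Fidler. *Unsupervised Domain Adaptation with Neural Networks.* U.S. Patent 11,989,262 B2, 2024.

[2] D. Acuna, G. Zhang, M. Law, S. Fidler. f-Domain-adversarial learning: theory and algorithms. ICML, 2021.

[3] Y. Ganin et al. Domain-adversarial training of neural networks. JMLR, 2016.

[4] D. Acuna, M. Law, G. Zhang, S. Fidler. Domain adversarial training: a game perspective. ICLR, 2022.

[5] V. Nagarajan, J. Z. Kolter. Gradient descent GAN optimization is locally stable. NeurIPS, 2017. L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? ICML, 2018.

[6] Y. Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games. ICML, 2023.

[7] G. Seo, M. Shin, P. Monmarché, B. Choi. arXiv:2602.01564. G. Wang, L. Chizat. arXiv:2602.11999.

[8] J.-C. Mourrat, L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.

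[9] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

[10] M. Cannone, A. El Hajj, R. Monneau, F. Ribaud. Global existence for a system of non-linear and non-local transport equations describing the dynamics of dislocation densities. Arch. Ration. Mech. Anal., 2010.

[11] D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. 2020.

[12] M. Reid, R. Williamson. Composite binary losses. JMLR, 2010.

[13] C. Villani. *Hypocoercivity.* Mem. Amer. Math. Soc., 2009.

[14] S. Łojasiewicz. *Ensembles semi-analytiques.* IHÉS, 1965.

[15] E. Ott, T. Antonsen. Low dimensional behavior of large systems of globally coupled oscillators. Chaos, 2008.

[16] S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. ICLR, 2025.

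[17] H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon. On learning invariant representations for domain adaptation. ICML, 2019.
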